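\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}

\title{Sparse Recovery via Huberized $\ell_1^2-\eta\ell_2^2$ Minimization: From Local to Global Optimality for Random Signals and Arbitrary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recovery guarantees for the weighted difference of squared norms (WDSN) penalty $\ell_1^2-\eta\ell_2^2$ rest on sufficient conditions on the sensing matrix. We give an average-case criterion that applies to every matrix and is necessary and sufficient up to an arbitrarily small change of the sparsity rate. The signal has $n$ independent entries, of which $k=qn$ are nonzero on average, and the nonzero entries have a symmetric unimodal density with finite mean. The quadratic term is Huberized to keep the problem bounded. Let $\eta\le ck^2/n$, with an explicit constant $c$, and keep $\eta/k$ fixed. We prove that if the signal is a stationary point with high probability at some rate above $q$, then at rate $q$ it is the unique global minimizer with high probability, and recovery is stable. The order $k^2/n$ is optimal. In this range the recovery threshold is never below that of basis pursuit. For $\eta>0$ it is strictly higher whenever the SCAD, MCP or log-sum penalty improves on basis pursuit even locally. For Gaussian matrices we determine the phase transition exactly. If the null space is spread and $\eta/k$ is small enough, then the signal is also the only stationary point, and a convex iteration reaches it in finitely many steps from any start. The main tool is a contraction principle for nonconvex random processes.
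\end{abstract}

\begin{keyword}
compressed sensing \sep $\ell_1^2-\eta\ell_2^2$ minimization \sep null space property \sep global optimality \sep contraction principle \sep phase transition
\end{keyword}
\end{frontmatter}

\section{Introduction}

A sparse vector $x\in\mathbb R^n$ is observed through $b=Ax$, where $A\in\mathbb R^{m\times n}$ has null space $\N(A)$. Basis pursuit minimizes $\|z\|_1$ subject to $Az=b$. Since this problem is convex, its success is decided by the directional derivatives at $x$. The sharp results on basis pursuit rely on this fact, from the Gaussian phase transition \cite{DT,ALMT} to its recent extension to structured matrices \cite{Chen}.

Nonconvex penalties such as $\ell_1-\ell_2$ often do better in experiments \cite{Yin}. Li and Ding \cite{LiDing} proposed the weighted difference of squared norms (WDSN)
\[
\R_\eta(z)=\|z\|_1^2-\eta\|z\|_2^2 .
\]
Yu and Huang \cite{YH} proved exact and stable recovery for $0\le\eta\le1$ under a null space property (NSP) or a restricted isometry property (RIP). Their conditions are sufficient and become more demanding as $\eta$ grows. They do not determine when the model recovers a signal, or whether it improves on basis pursuit.

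Three lines of work bear on these questions. The first concerns uniform recovery, where the classical NSP suffices for many symmetric concave penalties \cite{GN,TW}. Tran and Webster \cite{TW} show that this has no fixed-support version for nonseparable penalties. When all amplitudes on a given sign pattern must be recovered, a concave penalty can even have a lower threshold than $\ell_1$ \cite{WXT}. The second line controls stationary points under restricted strong convexity \cite{LW}, which does not locate a threshold. The third concerns Gaussian matrices. Khajehnejad et al.\ \cite{KXAH} proved that a two-step reweighted algorithm passes the $\ell_1$ threshold for certain amplitude laws. Sakata and Obuchi \cite{SO} and Morita et al.\ \cite{Morita} predicted thresholds for the smoothly clipped absolute deviation (SCAD), minimax concave (MCP) and log-sum penalties from the local stability of a replica solution. To our knowledge, no earlier result identifies the threshold for global optimality of a nonconvex penalty without assumptions on the matrix.

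We do this for random signals. Let $a>0$ be a random variable with a nonincreasing density $f$ on $(0,\infty)$, distribution function $F$, and mean normalized to one. A \emph{signal of rate $p$} has independent entries, equal to $0$ with probability $1-p$ and distributed as $a$ or $-a$ with probability $p/2$ each. This covers Gaussian, Laplace and uniform nonzero entries. The abbreviation w.h.p.\ means with probability tending to one along a given sequence of matrices with $n\to\infty$, the rates being fixed.

To change the recoverable rate, we let $\eta$ grow with $n$. Then $\R_\eta$ is unbounded below on the feasible set as soon as some $h\in\N(A)$ has $\|h\|_1^2<\eta\|h\|_2^2$. To admit all matrices, we fix $M>0$ and Huberize the quadratic term:
\[
\R_{\eta,M}(z)=\|z\|_1^2-\eta H(z),\qquad H(z)=\sum_{i=1}^n\bigl(z_i^2-(|z_i|-M)_+^2\bigr).
\]
This functional is coercive and equals $\R_\eta$ on $[-M,M]^n$. We study the models
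\begin{align*}
\mathcal P_{\eta,M}:&\quad \min_z\ \R_{\eta,M}(z)\quad\text{s.t. } Az=b,\\
\mathcal P^\varepsilon_{\eta,M}:&\quad \min_z\ \R_{\eta,M}(z)\quad\text{s.t. } \|Az-b\|_2\le\varepsilon .
\end{align*}
A model \emph{recovers} $x$ if $x$ is its unique global minimizer. A feasible point of $\mathcal P_{\eta,M}$ is \emph{stationary} if the directional derivative there is nonnegative on $\N(A)$. This can be tested by one linear program.

Throughout, $\theta\ge0$ is fixed with $\theta M\le2/3$, and we use $\eta=\theta pn$ for signals of rate $p$. Our assumption at the target rate $q$ is
\begin{equation}\label{eq:A}
\theta M\le\tfrac23\,qF(M),\qquad\text{that is,}\qquad \eta\le\frac{2F(M)}{3M}\cdot\frac{k^2}{n}\quad\text{with } k=qn .
\end{equation}
For nonzero entries uniform on $[-M,M]$, it reads $\eta\le k^2/(3n)$.

The difficulty is that a competing minimizer may be far from $x$ and may depend on all its amplitudes. For an arbitrary matrix there is no RIP or Gaussian comparison to exclude it. We use the randomness of the signal instead. The key observation is that the slope of the penalty at a shifted entry $x_i+s$ dominates its slope at $x_i$ in a stochastic order. We show that such domination survives optimization over any null space.

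The contributions are as follows; all assume \eqref{eq:A} unless stated otherwise. First, for every sequence of matrices, stationarity w.h.p.\ at a rate $p>q$ implies exact and stable recovery w.h.p.\ at rate $q$ (Theorems~\ref{thm:main} and~\ref{thm:stable}). The underlying bound is dimension-free and covers a class of separable penalties. The implication can fail when \eqref{eq:A} is violated by a sufficiently large constant factor (Proposition~\ref{prop:sharp}). Second, the threshold of $\mathcal P_{\eta,M}$ is never below that of basis pursuit. For $\theta>0$ it is strictly higher whenever one of the usual concave penalties with finite slope improves on basis pursuit locally (Theorems~\ref{thm:never} and~\ref{thm:better}). Third, we find the exact Gaussian phase transition (Theorem~\ref{thm:gauss}). Fourth, for spread null spaces and sufficiently small $\theta$, we exclude all other stationary points and prove finite convergence of a convex iteration (Theorem~\ref{thm:dca}). We make no algorithmic claim for arbitrary matrices.

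Section~\ref{sec:comp} proves the contraction principle. Sections~\ref{sec:exact} and~\ref{sec:stable} treat exact and stable recovery. Section~\ref{sec:l1} compares the model with basis pursuit, and Section~\ref{sec:gauss} treats Gaussian matrices. Section~\ref{sec:dca} analyzes the algorithm, and Section~\ref{sec:concl} concludes.

\section{A Contraction Principle for Nonconvex Processes}\label{sec:comp}

In this section we compare a sum of random nonconvex functions with a sum of random convex ones. We write $t_\pm=\max\{\pm t,0\}$, and $Q_Y$ denotes the quantile function of $Y$.

\begin{definition}[Increasing concave order]
For bounded random variables, $Y'\succeq Y$ means that $\E(c-Y')_+\le\E(c-Y)_+$ for every $c\in\mathbb R$.
\end{definition}

The convex functions $c\mapsto\E(c-Y)_+$ and $u\mapsto\int_0^uQ_Y$ are Legendre conjugates. Hence
\begin{equation}\label{eq:quant}
Y'\succeq Y\quad\Longleftrightarrow\quad\int_0^uQ_{Y'}\ge\int_0^uQ_Y\quad\text{for all }u\in[0,1].
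\end{equation}
For any event $E$ and any $c$ we have $\E[Y'1_E]\ge c\,\PP(E)-\E(c-Y')_+$. Optimizing over $c$ gives
\begin{equation}\label{eq:HL}
Y'\succeq Y\quad\Longrightarrow\quad\E[Y'1_E]\ge\int_0^{\PP(E)}Q_Y .
\end{equation}

Let $\mathcal H\subset\mathbb R^n$ be compact and nonempty. A \emph{family} $\phi=(\phi_1,\dots,\phi_n)$ consists of independent random functions on $\mathbb R$ that vanish at $0$ and share a deterministic Lipschitz constant. Put
\[
\mathcal E(\phi)=\E\max_{h\in\mathcal H}\Bigl(-\sum_{i=1}^n\phi_i(h_i)\Bigr).
\]

\begin{lemma}[Rearrangement]\label{lem:rearr}
Let $\phi$ be a family, and let $Y_i^\pm$ be bounded random variables with quantile functions $Q_i^\pm$. Suppose that $\frac{d}{ds}\phi_i(\pm s)\succeq Y_i^\pm$ for every $i$, both signs, and almost every $s>0$. With $U_i$ independent and uniform on $(0,1)$, set
\[
\hat\ell_i(t)=Q_i^+(U_i)\,t_++Q_i^-(1-U_i)\,t_- .
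\]
Then $\mathcal E(\phi)\le\mathcal E(\hat\ell)$.
\end{lemma}

\begin{proof}
By approximation we may assume that $\mathcal H$ is finite. We replace $\phi_i$ by $\hat\ell_i$ for one index at a time. Condition on the functions currently in the other coordinates, and call their sum $S(h)$. Let $h^*$ be the first minimizer of $S(h)+\phi_i(h_i)$ in a fixed ordering of $\mathcal H$, and let $T=h_i^*$.

On an enlarged probability space, choose a uniform variable $U$ such that $T$ is a nonincreasing function of $U$. Put $u_\pm(s)=\PP(\pm T>s)$. Up to null sets, $\{T>s\}=\{U<u_+(s)\}$ and $\{-T>s\}=\{1-U<u_-(s)\}$. By Fubini's theorem and \eqref{eq:HL},
\begin{align*}
\E\phi_i(T)&=\sum_\pm\int_0^\infty\E\Bigl[1_{\{\pm T>s\}}\frac{d}{ds}\phi_i(\pm s)\Bigr]ds\\
&\ge\sum_\pm\int_0^\infty\!\int_0^{u_\pm(s)}Q_i^\pm(u)\,du\,ds=\E\hat\ell_i(T),
\end{align*}
where $\hat\ell_i$ is formed with $U$. Therefore
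\[
\E\min_h\bigl(S(h)+\phi_i(h_i)\bigr)\ge\E\bigl(S(h^*)+\hat\ell_i(T)\bigr)\ge\E\min_h\bigl(S(h)+\hat\ell_i(h_i)\bigr).
\]
The last expression depends only on the law of $U$, so we may use $U_i$ in its place.
\end{proof}

The lemma prescribes the dependence between the two slopes of $\hat\ell_i$. In a convex problem this dependence is irrelevant.

\begin{theorem}[Contraction principle]\label{thm:contr}
Let $\mathcal H$ be compact and convex with $0\in\mathcal H$. Let $\phi$ and $\ell$ be families, with each $\ell_i$ convex and positively homogeneous. If $\frac{d}{ds}\phi_i(\pm s)\succeq\ell_i(\pm1)$ for every $i$, both signs, and almost every $s>0$, then $\mathcal E(\phi)\le\mathcal E(\ell)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:rearr} with $Y_i^\pm=\ell_i(\pm1)$. Convexity gives $Y_i^+\ge-Y_i^-$, so $Q_i^+(u)\ge-Q_i^-(1-u)$ for almost every $u$. Thus $\hat\ell_i$ is almost surely convex.

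It remains to show that $\mathcal E(\hat\ell)=\mathcal E(\ell)$. Again replace one function at a time and condition on the others. Their sum $S$ is now convex, so $V(t)=\min\{S(h):h\in\mathcal H,\ h_i=t\}$ is convex on an interval containing $0$. A convex function cannot lie below its value at $0$ on both sides of $0$. Hence
\[
\min_t\bigl(V(t)+\ell_i(t)\bigr)=\min_{t\ge0}\bigl(V(t)+t\,\ell_i(1)\bigr)+\min_{t\le0}\bigl(V(t)+|t|\,\ell_i(-1)\bigr)-V(0),
\]
and likewise for $\hat\ell_i$. The expectation depends only on the marginal laws of the two slopes, which are the same for $\ell_i$ and $\hat\ell_i$.
\end{proof}

\begin{remark}
For random signs $\sigma_i$ and $1$-Lipschitz functions $\varphi_i$, the choice $\phi_i=\sigma_i\varphi_i$ and $\ell_i(t)=\sigma_it$ gives the expectation form of the Ledoux--Talagrand contraction inequality \cite{LT}. Coordinatewise replacement is the classical method of proving that inequality, and \eqref{eq:HL} is a form of the Hardy--Littlewood rearrangement inequality.
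\end{remark}

\section{Exact Recovery via a Linearized Null Space Property}\label{sec:exact}

We first treat separable penalties and then reduce WDSN to one of them. Let $\B=\{h\in\N(A):\|h\|_1\le1\}$.

\begin{definition}[Linearized NSP and its defect]
For a measurable weight $w:[0,\infty)\to[0,1]$, put
\[
\ell_\xi(t)=\begin{cases}|t|,&\xi=0,\\ \sign(\xi)\,w(|\xi|)\,t,&\xi\ne0,\end{cases}
\qquad \Lambda_x(h)=\sum_i\ell_{x_i}(h_i).
\]
The linearized NSP holds at $x$ if $\Lambda_x\ge0$ on $\N(A)$. Its defect at rate $p$ is
\[
\Delta_w(p)=\E\max_{h\in\B}\bigl(-\Lambda_x(h)\bigr),\qquad x\text{ of rate }p .
\]
\end{definition}

The maximum lies in $[0,1]$, so $\Delta_w(p)$ is at most the probability that the linearized NSP fails. We write $\ell^w$ and $\Lambda^w$ when several weights occur.

\begin{definition}[Admissible weight]
A weight is admissible if it is convex, nonincreasing, constant on $[M,\infty)$, and satisfies $w(s)\ge1-\theta s$. For such a weight, set
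\[
\rho(t)=\int_0^{|t|}w,\qquad\phi_\xi(t)=\rho(\xi+t)-\rho(\xi),\qquad\Phi_x(h)=\sum_i\phi_{x_i}(h_i).
\]
\end{definition}

The weight associated with WDSN is $w_\theta(s)=1-\theta\min\{s,M\}$. Another example is $(1+\theta\min\{s,M\})^{-1}$, which gives the log-sum penalty on $[-M,M]$. Every admissible weight satisfies
\begin{equation}\label{eq:w}
w\ge\tfrac13,\qquad 0\le w(u)-w(u+s)\le1-w(s)\le\theta\min\{s,M\}\quad(u,s\ge0).
\end{equation}

The first lemma shows that deleting entries at random creates a margin.

\begin{lemma}[Margin from thinning]\label{lem:margin}
Let $w$ be admissible and let $x$ have rate $p$. Suppose that the pairs $(x_i,x_i')$ are i.i.d., that their law is invariant under negation, and that $x_i'\in\{x_i,0\}$. Put $\pi=\PP(x_i'\ne x_i)$. Then
\begin{equation}\label{eq:order}
\ell_{x_i'}(\pm1)-\frac\pi{12}\ \succeq\ \Bigl(1+\frac\pi4\Bigr)\ell_{x_i}(\pm1).
\end{equation}
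Consequently, for every matrix,
\begin{equation}\label{eq:margin}
\E\max_{h\in\B}\Bigl(\frac\pi{12}\|h\|_1-\Lambda_{x'}(h)\Bigr)\le\frac54\Delta_w(p).
\end{equation}
\end{lemma}

\begin{proof}
By symmetry, consider the plus sign. Let $\sigma=\pi/12$, $Y'=\ell_{x_i'}(1)-\sigma$ and $Y=(1+3\sigma)\ell_{x_i}(1)$. Since $1/3\le w\le1$, the following hold.
\begin{itemize}
\item If $x_i'<0$, then $Y'\ge Y$.
\item If $x_i\ge0$, then $Y'\ge1/3-\sigma$ and $Y'\ge Y-4\sigma$.
\item If $x_i<0=x_i'$, which has probability $\pi/2$, then $Y'\ge1/3-\sigma$ and $Y\le-1/3-\sigma$.
\end{itemize}
For $c\le1/3-\sigma$, we get $(c-Y')_+\le(c-Y)_+$ pointwise. For $c>1/3-\sigma$, the difference $(c-Y')_+-(c-Y)_+$ is at most $0$, $4\sigma$ and $-2/3$ in the three cases. Its expectation is at most $4\sigma-\pi/3=0$. This proves \eqref{eq:order}, and Theorem~\ref{thm:contr} gives \eqref{eq:margin}.
\end{proof}

The second lemma shows that sign changes of small entries compensate for the concavity of $\rho$. It is here that the density $f$ must be nonincreasing.

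\begin{lemma}[Shifted slopes]\label{lem:shift}
Let $w$ be admissible, assume \eqref{eq:A}, and let $K\ge M$. Let $\xi$ be an entry of a signal of rate $q$, conditioned on $|\xi|\le K$. Then $\frac{d}{ds}\phi_\xi(\pm s)\succeq\ell_\xi(\pm1)$ for every $s>0$.
\end{lemma}

\begin{proof}
Apart from its atom at zero, $\xi$ has a density $g(|\cdot|)/2$ with $g$ nonincreasing. Put $G(s)=\int_0^sg$, $r=G(\infty)\le1$ and $\underline w=w(M)$. The function $G$ is concave and $G(M)\ge qF(M)$. Thus \eqref{eq:A} and \eqref{eq:w} give
\begin{equation}\label{eq:G}
1-w(s)\le\tfrac23G(s),\qquad\underline w\ge1-\tfrac23r\ge\tfrac23\bigl(1-\tfrac r2\bigr).
\end{equation}
By symmetry, it suffices to compare $Y_s=\rho'(\xi+s)$ with $Y_0=\ell_\xi(1)$. We split $\E(c-Y_s)_+-\E(c-Y_0)_+$ into
\begin{align*}
I_1&=\frac12\int_0^\infty(c+w(u))_+\bigl(g(u+s)-g(u)\bigr)\,du,\\
I_2&=\E\bigl[(c-w(\xi+s))_+\,;\ -s<\xi<0\bigr],\\
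I_3&=\E\bigl[(c-w(\xi+s))_+-(c-w(\xi))_+\,;\ \xi\ge0\bigr].
\end{align*}
The term $I_1$ collects the negative values of $Y_s$ and $Y_0$, and it is nonpositive. If $c\le\underline w$, then $I_2=I_3=0$.

Let $c>\underline w$. Since $\int_0^\infty(g(u)-g(u+s))\,du=G(s)$, we have
\[
I_1\le-\tfrac12(c+\underline w)G(s),\quad I_2\le\tfrac12(c-\underline w)G(s),\quad I_3\le\bigl(1-\tfrac r2\bigr)(1-w(s)).
\]
The sum is at most $-\underline w\,G(s)+(1-r/2)(1-w(s))$, which is nonpositive by \eqref{eq:G}.
\end{proof}

\begin{theorem}[Dimension-free local-to-global bound]\label{thm:sep}
Let $A$ be any real matrix, let $w$ be admissible, and let $0<q<p\le1$ with \eqref{eq:A}. Put $\gamma=(p-q)/36$. For a signal $x$ of rate $q$ and every integer $J\ge1$, the property
\begin{equation}\label{eq:growth}
\Phi_x(h)\ge\gamma\|h\|_1\qquad\text{for all }h\in\N(A)
\end{equation}
fails with probability at most $9J\Delta_w(p)/\gamma+2^{7-J}\gamma^{-4}$.
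\end{theorem}

\begin{proof}
Write $\Delta=\Delta_w(p)$ and $K=M/\gamma$. We first note that
\begin{equation}\label{eq:lin}
\phi_\xi(t)\ge\ell_\xi(t)-\gamma|t|\qquad\text{if }|t|\le\gamma M\text{ or }|\xi|>K .
\end{equation}
The first case holds because $\rho(t)+\theta t^2/2$ is convex by \eqref{eq:w}. For the second, let $\xi>K$. If $t\ge0$, then $\phi_\xi(t)=\ell_\xi(t)$. If $t<0$, concavity of $\rho$ on $[0,\infty)$ and nonnegativity give $\phi_\xi(t)\ge-|t|\rho(\xi)/\xi$, and $\rho(\xi)/\xi\le w(M)+M/\xi\le w(\xi)+\gamma$. Negative $\xi$ is symmetric.

Let $\tilde\phi_i=\phi_{x_i}$ if $|x_i|\le K$ and $\tilde\phi_i=\ell_{x_i}$ otherwise. For $R>0$ define the nonnegative variables
\[
Z=\max_{h\in\B}\bigl(3\gamma\|h\|_1-\Lambda_x(h)\bigr),\qquad
Z_R=\max_{h\in R\B}\Bigl(3\gamma\|h\|_1-\sum_i\tilde\phi_i(h_i)\Bigr).
\]
A signal of rate $q$ is a thinning of one of rate $p$ with $\pi=36\gamma$. Hence $\E Z\le\frac54\Delta$ by \eqref{eq:margin}.

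\emph{Conditional mean.} Let $\mathcal G$ be generated by the variables $x_i1_{\{|x_i|>K\}}$. Conditionally on $\mathcal G$, apply Lemma~\ref{lem:rearr} to the functions $\tilde\phi_i-3\gamma|\cdot|$, taking for $Y_i^\pm$ the conditional law of $\ell_{x_i}(\pm1)-3\gamma$. The hypothesis is trivial when $|x_i|>K$ and is Lemma~\ref{lem:shift} otherwise. The resulting functions $\hat\ell_i$ are positively homogeneous and do not depend on $R$. Therefore
\begin{equation}\label{eq:mean}
\E[Z_R\mid\mathcal G]\le R\zeta,\qquad\zeta:=\E\Bigl[\max_{h\in\B}\Bigl(-\sum_i\hat\ell_i(h_i)\Bigr)\Bigm|\mathcal G\Bigr]\ge0 .
\end{equation}
Unconditionally the $\hat\ell_i$ are independent, and $\hat\ell_i(\pm1)$ has the law of $\ell_{x_i}(\pm1)-3\gamma$. By \eqref{eq:order} and Theorem~\ref{thm:contr}, $\E\zeta\le\frac54\Delta$.

\emph{Conditional variance.} Since $\rho$ is $1$-Lipschitz, for $|\xi|,|\xi'|\le K$ we have
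\[
|\phi_\xi(t)-\phi_{\xi'}(t)|^2\le\min\{2|t|,4K\}^2\le8K|t| .
\]
Let $Z_R^{(i)}$ be obtained by resampling $x_i$ given $\mathcal G$. Evaluating at a maximizer for $Z_R$ shows that $\sum_i(Z_R-Z_R^{(i)})_+^2\le8KR$. The Efron--Stein inequality \cite[Theorem~3.1]{BLM} bounds the variance by the expectation of this sum, so
\begin{equation}\label{eq:var}
\operatorname{Var}(Z_R\mid\mathcal G)\le8KR .
\end{equation}

\emph{Union over scales.} Suppose that $h$ violates \eqref{eq:growth}. If $\|h\|_1\le\gamma M$, then \eqref{eq:lin} gives $\Lambda_x(h)<2\gamma\|h\|_1$, so $Z>\gamma$. Otherwise $R_j/2<\|h\|_1\le R_j$ for some $j\ge1$, where $R_j=2^j\gamma M$. Then \eqref{eq:lin} gives $\sum_i\tilde\phi_i(h_i)<2\gamma\|h\|_1$, so $Z_{R_j}>\gamma R_j/2$.

By Markov's inequality, the events $\{Z>\gamma\}$, $\{\zeta>\gamma/4\}$ and $\{Z_{R_j}>\gamma R_j/2\}$ for $j\le J$ have total probability at most $\frac54(5+2J)\Delta/\gamma\le9J\Delta/\gamma$. On $\{\zeta\le\gamma/4\}$, Chebyshev's inequality with \eqref{eq:mean} and \eqref{eq:var} yields
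\[
\PP\bigl(Z_{R_j}>\gamma R_j/2\mid\mathcal G\bigr)\le\frac{128K}{\gamma^2R_j}=2^{7-j}\gamma^{-4}.
\]
Summing over $j>J$ completes the proof.
\end{proof}

From now on, $w=w_\theta$ unless another weight is named.

\begin{lemma}[Reduction of WDSN]\label{lem:red}
For $x\ne0$, put $\kappa=\eta/\|x\|_1$, $\epsilon_n=M|\kappa-\theta|$ and $D(h)=\|x+h\|_1-\|x\|_1$. For all $h\in\mathbb R^n$,
\begin{equation}\label{eq:id}
\R_{\eta,M}(x+h)-\R_{\eta,M}(x)=D(h)^2+2\|x\|_1\bigl(\Phi_x(h)+r(h)\bigr)
\end{equation}
with $|r(h)|\le\epsilon_n\|h\|_1$, and the directional derivative satisfies
\begin{equation}\label{eq:der}
\Bigl|\frac{\R_{\eta,M}'(x;h)}{2\|x\|_1}-\Lambda_x(h)\Bigr|\le\epsilon_n\|h\|_1 .
\end{equation}
At any fixed positive rate, $x\ne0$ w.h.p.\ and $\epsilon_n\to0$ in probability.
\end{lemma}

\begin{proof}
We have $\sum_i\rho(z_i)=\|z\|_1-\frac\theta2H(z)$. Expanding the square gives \eqref{eq:id} with $r(h)=\frac12(\theta-\kappa)(H(x+h)-H(x))$, and $H$ is $2M$-Lipschitz for the $\ell_1$ norm. Replacing $h$ by $th$, dividing by $t$ and letting $t\downarrow0$ gives \eqref{eq:der}. The last claim is the law of large numbers.
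\end{proof}

\begin{theorem}[Exact recovery for arbitrary matrices]\label{thm:main}
Consider any sequence of real matrices, and let $0<q<p\le1$ with \eqref{eq:A}. Suppose that a signal of rate $p$ is w.h.p.\ stationary for $\mathcal P_{\eta,M}$, or more generally that $\Delta_{w_\theta}(p)\to0$. Then a signal $x$ of rate $q$ satisfies w.h.p.
\[
\R_{\eta,M}(z)-\R_{\eta,M}(x)\ge\frac{p-q}{36}\,\|x\|_1\|z-x\|_1\qquad\text{whenever }Az=Ax .
\]
In particular, $\mathcal P_{\eta,M}$ recovers $x$ w.h.p.
\end{theorem}

\begin{proof}
By \eqref{eq:der}, a nonzero stationary signal has $\max_\B(-\Lambda_x)\le\epsilon_n$. This maximum never exceeds one, so stationarity w.h.p.\ implies $\Delta_{w_\theta}(p)\to0$. In Theorem~\ref{thm:sep}, let first $n\to\infty$ and then $J\to\infty$. It follows that at rate $q$, w.h.p., \eqref{eq:growth} holds and $\epsilon_n\le\gamma/2$. Now apply \eqref{eq:id}.
\end{proof}

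\begin{remark}
Let $p_{\rm st}$ and $p_{\rm rec}$ be the suprema of the rates at which stationarity and recovery, respectively, hold w.h.p. A minimizer is stationary, so $p_{\rm rec}\le p_{\rm st}$. By Theorem~\ref{thm:main},
\[
p_{\rm rec}=p_{\rm st}\qquad\text{whenever }\theta M<\tfrac23\,p_{\rm st}F(M).
\]
If the amplitudes are bounded by $M$, the theorem also applies to the unmodified functional $\R_\eta$, minimized over $\{Az=b,\ \|z\|_\infty\le M\}$.
\end{remark}

We next show that the order $k^2/n$ in \eqref{eq:A} cannot be improved.

\begin{proposition}[Optimality of the range]\label{prop:sharp}
There is $C=C(F,M)$ with the following property. If $0<Cq\le\theta M\le2/3$, then for some sequence of matrices a signal of rate $2q$ is w.h.p.\ stationary, while a signal of rate $q$ is w.h.p.\ not a global minimizer of $\mathcal P_{\eta,M}$.
\end{proposition}

\begin{proof}
Let $\mu=\E[a/M;\,a\le M]\in(0,1]$, and choose $r\in(0,1)$ with $F(rM)\le\mu/32$. Put $C=256/(r\mu)$, $\nu=r\theta M$ and $\tau=q\nu\mu/5$. Then $q\le\nu\mu/256$. List $\{\pm1\}^N$ as $v^1,\dots,v^{2^N}$, and let $L=4^N$. Choose $A$ whose null space consists of the vectors
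\[
h(y)=\Bigl(v,\ -(1-\nu)v,\ \frac{\tau N}Ly_1\mathbf 1_L,\ \dots,\ \frac{\tau N}Ly_{2^N}\mathbf 1_L\Bigr),\qquad v=\sum_jy_jv^j .
\]
Note that $\|v\|_\infty\le\|y\|_1$ and $\|h(y)\|_1\le3N\|y\|_1$.

Consider rate $2q$. For $i\le N$, let $g_i=\max_{|t|\le1}\bigl(-\ell_{x_i}(t)-\ell_{x_{N+i}}(-(1-\nu)t)\bigr)$. Then $g_i=0$ if $x_i=0$. If $x_i\ne0=x_{N+i}$, then $g_i\le\nu1_{\{|x_i|<rM\}}$. In all cases $g_i\le2$. Hence
\[
\E g_i\le2q\nu F(rM)+8q^2\le\tfrac3{32}q\nu\mu<\tau/2 .
\]
By Chebyshev's inequality and a union bound, w.h.p.\ the averages of $\ell_{x_i}(1)$ and $\ell_{x_i}(-1)$ over every block of length $L$ exceed $1/2$. Thus w.h.p.
\[
\Lambda_x(h(y))\ge\Bigl(\frac{\tau N}2-\sum_{i\le N}g_i\Bigr)\|y\|_1\ge c\,\|h(y)\|_1\qquad\text{for all }y,
\]
with a constant $c>0$. By \eqref{eq:der}, the signal is w.h.p.\ stationary.

Consider rate $q$. Set $v_i=-x_i$ if $|x_i|\le M$ and $x_{N+i}=0$, and set $v_i=0$ otherwise. This $v$ is represented by some $y$ with $\|y\|_1\le M$. Since $\rho(a)-\rho((1-\nu)a)\ge\nu a/3$, the law of large numbers gives w.h.p.
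\[
\Phi_x(h(y))\le-\tfrac14q\nu\mu MN+\tau MN=-\tfrac1{20}q\nu\mu MN .
\]
In \eqref{eq:id} we have $D^2=O(N^2)$ and $\|x\|_1\asymp8^N$. Hence $x+h(y)$ has a smaller objective value w.h.p.
\end{proof}

\begin{remark}[An assumption on the amplitudes is needed]
Take $a\equiv1$, $M=1$, $\theta>0$ and $0<q<1$. Let $\N(A)$ be spanned by the indicators of $\lfloor e^{cs}\rfloor$ disjoint blocks of length $s$. For $\xi=-1,0,1$, the variable $\phi_\xi(1)/\rho(1)$ equals $-1$, $1$ and $(1-\theta)/(1-\theta/2)<1$. For basis pursuit the slopes are $-1,1,1$. By Cram\'er's theorem, a negative block sum has a strictly smaller large-deviation exponent in the first case. For $c$ between the two exponents, basis pursuit succeeds w.h.p.\ even at rates slightly above $q$, while \eqref{eq:id} shows that $\mathcal P_{\eta,M}$ fails w.h.p.\ at rate $q$.
\end{remark}

\section{Stable Recovery for General Signals}\label{sec:stable}

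The event that gives exact recovery also controls arbitrary perturbations of the signal and the data. Let $C_A$ be the least constant such that each $y$ in the range of $A$ equals $Au$ for some $u$ with $\|u\|_1\le C_A\|y\|_2$.

\begin{theorem}[Stable recovery]\label{thm:stable}
Under the assumptions of Theorem~\ref{thm:main}, a signal $x$ of rate $q$ has the following property w.h.p. Let $x^*=x+d$ with $\|d\|_1\le\|x\|_1$, and let $b=Ax^*+e$ with $\|e\|_2\le\varepsilon$. Then every global minimizer $\hat x$ of $\mathcal P^\varepsilon_{\eta,M}$ satisfies
\[
\|\hat x-x^*\|_1\le\frac{252}{p-q}\bigl(\|d\|_1+C_A\varepsilon\bigr).
\]
\end{theorem}

\begin{proof}
Assume $x\neq0$, \eqref{eq:growth} and $\epsilon_n\le\gamma/2$. Since $\|A(\hat x-x^*)\|_2\le2\varepsilon$, we can write $\hat x=x^*+h+u$ with $h\in\N(A)$ and $\|u\|_1\le2C_A\varepsilon$. The function $\Phi_x$ is $1$-Lipschitz for the $\ell_1$ norm, so \eqref{eq:id} gives
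\begin{align*}
\R_{\eta,M}(\hat x)-\R_{\eta,M}(x)&\ge\|x\|_1\bigl(\gamma\|h\|_1-3\|d+u\|_1\bigr),\\
\R_{\eta,M}(x^*)-\R_{\eta,M}(x)&\le4\|x\|_1\|d\|_1 .
\end{align*}
As $x^*$ is feasible, $\gamma\|h\|_1\le7\|d\|_1+6C_A\varepsilon$. Therefore $\|h+u\|_1\le7\gamma^{-1}(\|d\|_1+C_A\varepsilon)$.
\end{proof}

\section{Comparison with $\ell_1$ Minimization}\label{sec:l1}

Basis pursuit corresponds to the weight $w\equiv1$. Since $v\mapsto(c-v)_++(c+v)_+$ is nondecreasing for $v\ge0$, Theorem~\ref{thm:contr} gives, for any two weights,
\begin{equation}\label{eq:mono}
w\le w'\quad\Longrightarrow\quad\Delta_w(p)\le\Delta_{w'}(p).
\end{equation}

\begin{theorem}[No loss against basis pursuit]\label{thm:never}
Consider any sequence of matrices for which basis pursuit recovers a signal of rate $p$ w.h.p. Then $\mathcal P_{\eta,M}$ recovers w.h.p.\ at every rate $q\in(0,p)$ that satisfies \eqref{eq:A}.
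\end{theorem}

\begin{proof}
By \eqref{eq:mono}, $\Delta_{w_\theta}(p)\le\Delta_1(p)\to0$. Apply Theorem~\ref{thm:main}.
\end{proof}

The next theorem allows any weight $\tilde w$ with $\tilde w(s)\ge1-Ls$ for some $L>0$. After normalization of the slope at zero, this includes SCAD, MCP, log-sum, transformed $\ell_1$ and capped $\ell_1$, with arbitrary fixed parameters.

\begin{theorem}[Strict improvement]\label{thm:better}
Consider any sequence of matrices, and let $p_0>0$ be the supremum of the rates at which basis pursuit recovers w.h.p. Suppose that, for some such $\tilde w$, the linearized NSP holds w.h.p.\ at a rate $p_1>p_0$. If $0<\theta M\le\frac23p_0F(M)$, then $\mathcal P_{\eta,M}$ recovers w.h.p.\ at some rate $q>p_0$.
\end{theorem}

\begin{proof}
Let $I_p(u)=\int_0^uQ_Y$, where $Y=\ell^{\tilde w}_\xi(1)$ and $\xi$ is an entry of rate $p$. Then $I_p(u)=pI_1(u/p)$ for $u\le p$, and $I_p(u)=u-p$ for $u\ge p$. The function $I_1$ is convex, vanishes at $0$ and $1$, and is negative in between. In particular $I_p\ge I_{p_1}$ for $p\le p_1$.

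Put $d=(p_1-p_0)/3$, $u_0=p_0+2d$ and $\sigma=-I_{p_1}(u_0)/u_0\in(0,1]$. Let $p_0<p\le p_0+d$. For $u\le u_0$, convexity gives $I_{p_1}(u)\le-\sigma u$. For $u\ge u_0$, we have $I_p(u)-I_{p_1}(u)\ge d$. In both cases,
\[
I_p(u)-\tfrac12\sigma d\,u\ge\bigl(1+\tfrac d2\bigr)I_{p_1}(u).
\]
By \eqref{eq:quant} and Theorem~\ref{thm:contr}, a signal $x$ of rate $p$ satisfies
\begin{equation}\label{eq:one}
\E\max_\B\bigl(\tfrac12\sigma d\|h\|_1-\Lambda^{\tilde w}_x(h)\bigr)\to0 .
\end{equation}

Let $p'\le p_0$ be a rate at which basis pursuit recovers w.h.p., and put $\nu=2(1-p'/p)$. For the weight $1$, the integrated quantile function at rate $p$ is $\max\{-u,u-p\}$. Adding $\nu u$ makes it at least $\max\{-u,u-p'\}$. Hence, again at rate $p$,
\begin{equation}\label{eq:two}
\E\max_\B\bigl(-\nu\|h\|_1-\Lambda^1_x(h)\bigr)\le\Delta_1(p')\to0 .
\end{equation}

Let $\lambda=\min\{\theta/L,\theta M\}$ and $w'=1-\lambda+\lambda\tilde w$, so that $w_\theta\le w'$. Choose $p$ and $p'$ so close to $p_0$ that $\nu\le\lambda\sigma d/2$. Combining \eqref{eq:one} and \eqref{eq:two} with weights $\lambda$ and $1-\lambda$ gives $\Delta_{w'}(p)\to0$. By \eqref{eq:mono}, Theorem~\ref{thm:main} applies to every $q\in(p_0,p)$.
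\end{proof}

\begin{remark}
The hypothesis is not automatic. Let $0<p_0<1$, and let $\N(A)$ be spanned by $h=(1-p_0,\frac1n,\dots,\frac1n)$. At rate $p$ we have $\Lambda^{\tilde w}_x(\pm h)=(1-p_0)\ell^{\tilde w}_{x_1}(\pm1)+1-p+o(1)$ in probability. Thus basis pursuit succeeds w.h.p.\ for $p<p_0$. For $p>p_0$, the linearized NSP fails for each such $\tilde w$ when $x_1$ is small and nonzero, an event of fixed positive probability.
\end{remark}

\section{Phase Transition for Gaussian Matrices}\label{sec:gauss}

Theorem~\ref{thm:main} turns the nonconvex phase transition into a question about convex cones. For a standard normal variable $\mathsf g$, define
\[
\Psi_W(q)=\min_{\alpha\ge0}\bigl\{q(1+\alpha^2W)+(1-q)\,\E(|\mathsf g|-\alpha)_+^2\bigr\}.
\]
The function $\Psi_1$ is the Donoho--Tanner curve of basis pursuit.

\begin{theorem}[Exact Gaussian threshold]\label{thm:gauss}
Let $A$ have independent standard normal entries, with $m/n\to\delta\in(0,1)$. Let $x$ be an independent signal of rate $q\in(0,1)$, assume \eqref{eq:A}, and put $W=\E w_\theta(a)^2$. If $\delta>\Psi_W(q)$, then $\mathcal P_{\eta,M}$ recovers $x$ w.h.p. If $\delta<\Psi_W(q)$, then w.h.p.\ $x$ is not even stationary. For $\theta>0$, we have $\Psi_W(q)<\Psi_1(q)$.
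\end{theorem}

\begin{proof}
We use two facts from \cite{ALMT}. For a closed convex cone $\mathcal C\subset\mathbb R^n$ with polar $\mathcal C^\circ$, let $d(\mathcal C)=\E\operatorname{dist}(g,\mathcal C^\circ)^2$, where $g$ is a standard normal vector. First, $d(\mathcal C)+d(\mathcal C^\circ)=n$. Second, for fixed $c>0$, a uniformly random subspace of codimension at least $d(\mathcal C)+cn$ meets $\mathcal C$ only at $0$ with probability tending to one, uniformly in $\mathcal C$.

Let $x$ have rate $p$ and support $\mathcal S$, and put $y=\sign(x)-\frac\kappa2\nabla H(x)$. Then $\|y\|_2^2/n\to pW$ in probability, and
\[
\R'_{\eta,M}(x;h)=2\|x\|_1\bigl(\|h_{\mathcal S^c}\|_1+\langle y,h\rangle\bigr).
\]
Let $\mathcal C$ be the cone on which this is nonpositive. Its polar is generated by $\mathcal D=\{v:v_{\mathcal S}=y_{\mathcal S},\ \|v_{\mathcal S^c}\|_\infty\le1\}$, so
\[
\operatorname{dist}(g,\mathcal C^\circ)^2=\min_{\alpha\ge0}\Bigl(\sum_{i\in\mathcal S}(g_i-\alpha y_i)^2+\sum_{i\notin\mathcal S}(|g_i|-\alpha)_+^2\Bigr).
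\]
After division by $n$, these convex functions of $\alpha$ converge pointwise in probability to the coercive function defining $\Psi_W(p)$. Their minima therefore converge. They are bounded by $\|g\|_2^2/n$, so $d(\mathcal C)/n\to\Psi_W(p)$ in probability.

If $\delta>\Psi_W(q)$, choose $p>q$ with $\delta>\Psi_W(p)$. Then $\N(A)\cap\mathcal C=\{0\}$ w.h.p., so the signal of rate $p$ is stationary w.h.p. The bound in Theorem~\ref{thm:sep} may be averaged over $A$, and the proof of Theorem~\ref{thm:main} gives recovery at rate $q$.

If $\delta<\Psi_W(q)$, take $p=q$. W.h.p.\ the row space of $A$ meets $\mathcal C^\circ$ only at $0$, so it misses $\mathcal D$. By the minimax theorem, stationarity requires it to meet $\mathcal D$.

Finally, $W<1$ when $\theta>0$, and the minimizing $\alpha$ for $\Psi_1(q)$ is positive. This gives the strict inequality.
\end{proof}

For example, take uniform amplitudes on $[0,M]$, $q=0.3$ and $\eta=k^2/(3n)$. The critical value of $m/n$ is about $0.617$, against about $0.646$ for basis pursuit.

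\begin{remark}[Structured matrices]
Let $A$ have full row rank with $m/n\to\delta\in(0,1)$, and let $\Pi$ project onto its row space. Suppose that the columns of $\Pi-\frac mnI$ have $\ell_4$ norms $O(n^{-1/4})$ uniformly. Chen et al.\ \cite[Theorem~1]{Chen} proved that basis pursuit then recovers w.h.p.\ a signal with a uniform support of size $(p+o(1))n$ and independent uniform signs, provided $\Psi_1(p)<\delta$. Their examples include equiangular tight frames and randomly subsampled cosine and Hadamard transforms. By Theorem~\ref{thm:never}, for these matrices $\mathcal P_{\eta,M}$ recovers w.h.p.\ whenever $\Psi_1(q)<\delta$ and \eqref{eq:A} holds.
\end{remark}

\section{Algorithm and Convergence Analysis}\label{sec:dca}

Let $\chi=\frac12\nabla H$, which clips each coordinate to $[-M,M]$. The difference-of-convex algorithm \cite{DCA} for $\mathcal P_{\eta,M}$ is
\begin{equation}\label{eq:dca}
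z^{j+1}\in\operatorname*{arg\,min}_z\bigl\{\|z\|_1^2-2\eta\langle\chi(z^j),z\rangle:\ Az=b\bigr\}.
\end{equation}
Each step is a convex quadratic program. Its analysis rests on the growth of
\[
\Gamma_x(h)=\|x+h\|_1^2-\|x\|_1^2-2\eta\langle\chi(x),h\rangle .
\]
To estimate it we discard the smallest entries of $x$, an idea used for Gaussian matrices in \cite{KXAH}.

\begin{lemma}[Quadratic growth]\label{lem:quad}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $\theta M\le qF(M)/96$. There is $c_0=c_0(q,F,M)>0$ such that a signal of rate $q$ satisfies w.h.p.
\[
\Gamma_x(h)\ge c_0\bigl((p-q)\,n\|h\|_1+\|h\|_1^2\bigr)\qquad\text{for all }h\in\N(A).
\]
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the finite set of multiples of $(p-q)M/2$ in $[0,M]$. For $\tau\in\mathcal T$, obtain $x^\tau$ by deleting the entries of $x$ of magnitude at most $\tau$. This is a thinning of a signal of rate $p$ with $\pi_\tau=p-q+qF(\tau)$. By \eqref{eq:margin}, Markov's inequality and the law of large numbers, the following hold w.h.p.\ for all $\tau\in\mathcal T$:
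\begin{itemize}
\item $\Lambda_{x^\tau}(h)\ge\pi_\tau\|h\|_1/24$ on $\N(A)$;
\item $x$ and $x^\tau$ differ in at most $\pi_\tau n$ entries;
\item $\epsilon_n\le(p-q)/96$ and $qn/2\le\|x\|_1\le2n$.
\end{itemize}
Write $\Gamma_x(h)=D(h)^2+2\|x\|_1B(h)$ with $B(h)=D(h)-\kappa\langle\chi(x),h\rangle$. For a deleted entry,
\[
|x_i+h_i|-|x_i|-\theta x_ih_i\ge|h_i|-2\tau-\theta\tau|h_i| .
\]
Concavity of $F$ gives $\theta\tau\le\pi_\tau/96$. Using convexity of $|\cdot|$ on the other entries, we obtain
\[
B(h)\ge\Lambda_{x^\tau}(h)-2\tau\pi_\tau n-(\theta\tau+\epsilon_n)\|h\|_1\ge\pi_\tau\Bigl(\frac{\|h\|_1}{48}-2\tau n\Bigr).
\]
Put $t=\|h\|_1/n$. It follows that
\begin{equation}\label{eq:Gam}
\Gamma_x(h)\ge D(h)^2+\frac{qn\pi_\tau}{96}\|h\|_1\qquad\text{if }\tau\in\mathcal T,\ \tau\le t/192 .
\end{equation}

If $t\ge8$, then $D(h)\ge\|h\|_1-2\|x\|_1\ge\|h\|_1/2$, and we use \eqref{eq:Gam} with $\tau=0$. If $t<8$, put $c_1=\min\{1/192,M/8\}$ and take the largest $\tau\in\mathcal T$ with $\tau\le c_1t$. By concavity of $F$,
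\[
\pi_\tau\ge\frac{p-q}2+\frac{qF(M)}Mc_1t .
\]
In both cases \eqref{eq:Gam} gives the claim.
\end{proof}

We now impose the null-space spreadness bound of \cite{YH}, taken at order $n$:
\begin{equation}\label{eq:spread}
\|h\|_2\le\frac\omega{\sqrt n}\|h\|_1\quad\text{for all }h\in\N(A),\qquad\omega\ge1\text{ fixed}.
\end{equation}

\begin{theorem}[Global convergence to the signal]\label{thm:dca}
Assume the hypotheses of Theorem~\ref{thm:main} and \eqref{eq:spread}. Let
\[
\theta\le\theta_0:=\min\Bigl\{\frac{qF(M)}{96M},\ \frac{c_0}{4\omega^2}\Bigr\}.
\]
Then w.h.p.\ a signal $x$ of rate $q$ is the only stationary point of $\mathcal P_{\eta,M}$. Moreover, w.h.p., for every $z^0\in\mathbb R^n$ the iteration \eqref{eq:dca} satisfies $z^j=x$ for all $j\ge1$ with
\[
2^j\ge\frac{\|z^0-x\|_2}{(p-q)\sqrt n}.
\]
If $F(M)=1$, the same holds for the unmodified problem $\min\{\R_\eta(z):Az=b\}$, with $\chi$ replaced by the identity, and $x$ is its unique global minimizer.
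\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:quad}, and write $h^j=z^j-x$. Compare $z^{j+1}$ with $x$ in \eqref{eq:dca}. Since $\chi$ is $1$-Lipschitz,
\[
\Gamma_x(h^{j+1})\le2\eta\|h^j\|_2\|h^{j+1}\|_2 .
\]
If $h^{j+1}\ne0$, then Lemma~\ref{lem:quad}, \eqref{eq:spread} and $\eta\le c_0n/(4\omega^2)$ give
\[
\|h^{j+1}\|_2\le\tfrac12\|h^j\|_2-(p-q)\sqrt n .
\]
This proves finite termination. A stationary point $z$ solves the convex problem \eqref{eq:dca} with $z^j=z$, so the same inequality forces $z=x$.

If $F(M)=1$, then $\chi(x)=x$ almost surely, and the argument applies to the identity map as well. Finally, $\R_\eta(x+h)-\R_\eta(x)=\Gamma_x(h)-\eta\|h\|_2^2>0$ for every nonzero $h\in\N(A)$.
\end{proof}

\begin{remark}
The constant $\theta_0$ does not depend on $p-q$, so the theorem holds arbitrarily close to the stationarity threshold. Gaussian matrices with $m/n\to\delta\in(0,1)$ satisfy \eqref{eq:spread} w.h.p.\ with $\omega=\omega(\delta)$, by Kashin's theorem \cite{Kashin}. Thus, for $0<\theta\le\theta_0$, the iteration \eqref{eq:dca} attains the exact threshold of Theorem~\ref{thm:gauss}.
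\end{remark}

\section{Conclusion}\label{sec:concl}

For random signals with symmetric unimodal nonzero entries and $\eta$ in the range \eqref{eq:A}, the recovery threshold of Huberized WDSN minimization is its stationarity threshold, whatever the sensing matrix. This range has the optimal order $k^2/n$. The reduction gives stability without an RIP, a comparison with basis pursuit for all matrices, and the exact Gaussian phase transition. For spread null spaces and small $\eta/k$, it is matched by an algorithm that converges from every start.

Two questions remain open. The first is whether some polynomial-time algorithm attains the stationarity threshold without spreadness. The second is how far beyond \eqref{eq:A} the local and global thresholds agree for Gaussian matrices.

\end{document}
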